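\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathsf X}
\newcommand{\A}{\mathsf A}
\newcommand{\G}{\mathsf G}
\newcommand{\tG}{\widetilde{\mathsf G}}
\newcommand{\D}{\mathsf D}
\newcommand{\I}{\mathsf I}
\newcommand{\J}{\mathsf J}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
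\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title[Green--Bessel SVGD in polynomial time]{Green--Bessel SVGD on Compact Manifolds:\\ High-Order Last-Iterate Accuracy in Polynomial Time without Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that Green--Bessel Stein variational gradient descent (SVGD) with a sufficiently smooth kernel passes below the Monte Carlo error after polynomially many iterations and stays there. The target has a smooth positive density on a compact connected $d$-manifold, and the Bessel order is an integer $r>d/2+1$. The $N$ particles start independently from any bounded density and take explicit Euler steps of a small constant size, with no added noise. With probability at least $1-e^{-N}$, the squared $H^{-r-1}$ error of every iterate $k$ is
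\[
O\bigl(k^{-(2r+2+d)/(2r+d)}+N^{-(2r+2+d)/(3d)}+\delta\bigr),
\]
where $\delta$ is the $C^3$ error of the symmetric kernel used in the computation. The particle term is $o(1/N)$ when $r\ge d$. Its exponent is within a factor of three of the best possible for any $N$ points. The same bound holds for an explicit weighted Stein--Mat\'ern kernel of small bandwidth, which requires no target eigenfunctions. The proof applies Liouville's formula on the level sets of finitely many observations of the trajectory, where the interaction contracts very little volume.
\end{abstract}

\maketitle

\section{Introduction}

Does a deterministic particle sampler, started far from its target, become more accurate than independent sampling within a polynomial number of steps? SVGD \cite{LW} pays for pairwise interactions in the hope of a better arranged cloud. Good arrangements exist: on a compact $d$-manifold, $N$ points can integrate the unit ball of $H^{r+1}$ with error of order $N^{-(r+1)/d}$ \cite{Brandolini}. The difficulty is to show that the dynamics finds accurate arrangements in a controlled time.

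Teolis and de Hoop \cite{TdH} introduced a kernel for which the question has a clean form. Let $\A$ be the nonnegative Langevin generator of the target $\pi$, and let $\G$ be the kernel of $\A^{-1}(\Id+\A)^{-r}$. Their flow is both an SVGD flow and the gradient flow of $\frac12\D^2$, where $\D$ is the maximum mean discrepancy (MMD) of $\G$ from $\pi$. Any accuracy reached by the particles is therefore kept forever. For smooth initial densities they obtain an expected error of order $t^{-1/2}+(\log N)^{-1/2}$. They leave open the effects of time discretization and of numerical eigenpairs, and they ask which other energies have the same dissipation structure.

We work with the fully discrete scheme. For an integer $r>d/2+1$, a small constant step, and independent initialization from a bounded density, we prove that with probability at least $1-e^{-N}$
\begin{equation}\label{eq:intro}
\D(\mu^N_k)^2\le C\bigl(N^{-(2r+2+d)/(3d)}+\delta\bigr)
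\qquad\text{for all }k\ge N^{(2r+d)/(3d)}.
\end{equation}
Here $\mu_k^N$ is the empirical measure at iteration $k$, and $\delta$ is the error in the kernel. In the range $r\ge 2d+\lceil d/2\rceil+7$ considered in \cite{TdH}, the exact kernel gives $\D=o(1/N)$, whereas independent samples from $\pi$ give order $N^{-1/2}$.

\subsection{The source of the Monte Carlo term}

Along the particle flow, the logarithm of a $\pi^{\otimes N}$-volume element changes at the rate
\begin{equation}\label{eq:liouville}
N\,\I(\mu^N_t)-\Tr(B^*B).
\end{equation}
Here $\I$ is the squared kernel Stein discrepancy (KSD), and $B$ is the differential of the kernel mean with respect to the particle positions. Total volume is finite, so it cannot expand indefinitely. Since $\Tr(B^*B)$ is of order one, the time average of $\I$ is $O(1/t+1/N)$ in expectation. This is the joint-entropy argument of Banerjee, Balasubramanian and Ghosal \cite{BBG}.

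The trace in \eqref{eq:liouville} is a real contraction. It comes mostly from the few directions that change low-frequency moments of the cloud. Once $\I$ is below $1/N$, this contraction hides any expansion in the other directions, and the full volume gives no further information.

\subsection{Why finitely many observations are enough}

We measure volume only in directions that leave the low-frequency moments unchanged. Those directions move with the particles, so the constraint has to be renewed. When the energy is small enough to resolve a length $\ell$, we record $O(\ell^{-d})$ moments once in every time block of length comparable to $\ell^{-2r}$. Energy dissipation shows that two trajectories with the same record cannot approach each other by more than a factor of two during a block. On the level sets of the record, the trace in \eqref{eq:liouville} drops from order one to order $\ell^{2r-d}$.

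If the energy stalls at scale $\ell$ for a large multiple of $\ell^{-d}$ blocks, the first term of \eqref{eq:liouville} expands these level sets by a factor exponential in $N$. Their images could fold, so a packing argument is needed to bound the room available to them. It requires $O(\ell^{-d})$ binary digits of each of the $O(\ell^{-2d})$ recorded numbers. Stalling is therefore exponentially unlikely as long as $\ell^{-3d}$ is small compared with $N$.

\subsection{Results and scope}

Theorem~\ref{thm:main} bounds the volume of the set of initial configurations for which the error estimate fails. It applies to every kernel that reproduces a centered Sobolev space and satisfies one coercivity inequality. Corollary~\ref{cor:iid} treats bounded and finite-entropy initial laws. The initial density may vanish, may be discontinuous, and may be far from the target.

Proposition~\ref{prop:kernels} verifies the hypotheses for two kernels. The first is the Green--Bessel kernel. The second is obtained by differentiating a target-independent Mat\'ern kernel, and it uses only local evaluations of the potential and its derivatives. Its dynamics is a form of KSD descent.

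The state space is compact and the kernel has finite Sobolev order. Constants depend on the dimension, the target, and the kernel. We do not reach the optimal quadrature exponent.

\subsection{Relation to existing work}

The Green--Bessel construction and the use of its monotone energy at late times are due to \cite{TdH}. They build on Laplacian adjusted Wasserstein gradient descent \cite{Chewi} and on MMD flows \cite{Arbel}. The identity behind \eqref{eq:liouville} is from \cite{BBG}, where it gives time-averaged KSD bounds of order $N^{-1/2}$ on $\mathbb R^d$. The recent analysis \cite{LGLN} obtains that order under weaker assumptions. For smooth Sobolev kernels on the torus, \cite{ChizatKMD,ChizatSVGD} prove polynomial population rates near the target.

Fast rates for minimizers of kernel discrepancies are studied in \cite{XKS}, and the landscape of the weighted problem in \cite{LKS}. Chen et al.\ \cite{Chen} show that stationary MMD points integrate a fixed function faster than their MMD, and they compute such points by noise injection. Kernel thinning \cite{DM} also improves on Monte Carlo, starting from a larger accurate sample.

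Information about critical points does not by itself bound the running time. Randomly initialized gradient descent does not converge to strict saddles \cite{Lee}, but it may need exponential time to leave them \cite{Du}. General polynomial bounds use repeated perturbations \cite{Jin}. Here the only randomness is the initial sample.

Several tools have well-known predecessors. Finitely many determining modes go back to Foias and Prodi \cite{FP}, and trace formulas for lower-dimensional volume elements to the theory of attractors \cite{CFT}. Lemma~\ref{lem:sampling} is of Marcinkiewicz--Zygmund type; compare \cite{FM}. Our coercivity hypothesis is an instance of flow interchange \cite{MMS}. KSD descent was introduced in \cite{Korba}, second-order Stein kernels on manifolds are used in \cite{Barp}, and the weights $e^{V/2}$ appear in \cite{Duncan,CSW}.

\subsection{Organization of the proof}

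Section~\ref{sec:framework} states the results. Section~\ref{sec:scales} turns small energy into sampling estimates, and Section~\ref{sec:pairs} compares two trajectories over one block. Section~\ref{sec:volume} proves expansion on level sets and then the main theorem. Section~\ref{sec:kernels} treats the two kernels. The appendix contains the linearization estimate needed for packing.

\section{Framework and main results}\label{sec:framework}

\subsection{Target and admissible energies}

Let $\X$ be a compact connected smooth Riemannian $d$-manifold without boundary. Let $\pi\propto e^{-V}\dd x$ be a probability measure with $V\in C^\infty(\X)$, and set $\A=-\Delta+\nabla V\cdot\nabla$. Its orthonormal eigenpairs in $L^2(\pi)$ are $(\lambda_n,\varphi_n)$, with $0=\lambda_0<\lambda_1\le\cdots$. We write $\norm{\cdot}_\mu$ for the norm of $L^2(\mu)$. We use freely Weyl's bound $\#\{n:\lambda_n\le\Lambda\}\le C(1+\Lambda)^{d/2}$, the equivalence $\norm{g}_{H^j}\asymp\norm{(\Id+\A)^{j/2}g}_\pi$, and the standard Sobolev embedding and product inequalities.

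Throughout, $r>d/2+1$ is an integer and
\[
s=r+1+\frac d2 .
\]

\begin{assumption}[Admissible energy]\label{ass:K}
The symmetric kernel $\G\in C^3(\X\times\X)$ has the following properties.
\begin{enumerate}[label=\textup{(K\arabic*)}]
\item It is the reproducing kernel of $\cH=\{g\in H^{r+1}:\pi(g)=0\}$, for a Hilbert norm equivalent to the $H^{r+1}$ norm.
\item There is $c>0$ such that, for every probability measure $\mu$, the potential $\Phi_\mu=\int\G(\cdot,b)\,\mu(\mathrm db)$ belongs to $H^{r+2}$ and
\[
\I(\mu):=\mu(\A\Phi_\mu)\ge c\norm{\Phi_\mu}_{H^{r+2}}^2 .
\]
\end{enumerate}
\end{assumption}

The discrepancy from the target is the worst integration error on the unit ball of $\cH$:
\[
\D(\mu)=\norm{\Phi_\mu}_\cH=\sup_{\norm g_\cH\le1}|\mu(g)-\pi(g)|\asymp\norm{\mu-\pi}_{H^{-r-1}}.
\]
For smooth positive laws, $\I$ is the entropy dissipation along the gradient flow of $\frac12\D^2$. It is also the dissipation of $\frac12\D^2$ along the Langevin flow.

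\begin{proposition}[Two admissible kernels]\label{prop:kernels}
Assumption~\ref{ass:K} holds in each of the following cases.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The Green--Bessel kernel
\[
\G(a,b)=\sum_{n\ge1}\frac{\varphi_n(a)\varphi_n(b)}{\lambda_n(1+\lambda_n)^r}.
\]
\item The kernel
\begin{equation}\label{eq:explicit}
\G(a,b)=e^{(V(a)+V(b))/2}\bigl(\Delta_a-U(a)\bigr)\bigl(\Delta_b-U(b)\bigr)k_h(a,b).
\end{equation}
Here $U=\frac14|\nabla V|^2-\frac12\Delta V$, the function $k_h$ is the kernel of $(\Id-h^2\Delta)^{-r-3}$ with respect to volume, and $0<h\le h_0(\X,\pi,r)$ is fixed.
\end{enumerate}
\end{proposition}

The potential $V$ in \eqref{eq:explicit} need not be normalized.

\subsection{The particle scheme}

For $\bx=(x_1,\dots,x_N)\in\X^N$, put $\mu_\bx=N^{-1}\sum_i\delta_{x_i}$. We abbreviate $\Phi_\bx=\Phi_{\mu_\bx}$, and similarly $\D(\bx)$ and $\I(\bx)$. The computation may use any symmetric kernel $\tG$ with
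\begin{equation}\label{eq:approx}
\norm{\tG-\G}_{C^3(\X\times\X)}\le\delta\le1 .
\end{equation}
It need not be positive or centered. For a step $\gamma>0$, define
\[
v_\bx(a)=-\frac1N\sum_{j=1}^N\nabla_a\tG(a,x_j),\qquad
S_\bx(a)=\exp_a\bigl(\gamma v_\bx(a)\bigr),\qquad
\cT\bx=\bigl(S_\bx(x_i)\bigr)_{i\le N}.
\]
The iterates are $\bx^k=\cT^k\bx$. When $\tG$ is the Green--Bessel kernel, this is the explicit Euler scheme for the SVGD flow of \cite{TdH}.

\subsection{The finite-time theorem}

\begin{theorem}[High-order accuracy at every late iterate]\label{thm:main}
Under Assumption~\ref{ass:K}, there are $\gamma_0>0$ and $C<\infty$, depending only on $(\X,\pi,r,\G)$, with the following property. Let $N\ge1$, $K\ge1$ and $0<\gamma\le\gamma_0$, and let $\tG$ be symmetric and satisfy \eqref{eq:approx}. Then there is a Borel set $\cB\subset\X^N$ with $\pi^{\otimes N}(\cB)\le e^{-KN}$ such that, for every $\bx\notin\cB$ and every $k\ge1$,
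\begin{equation}\label{eq:main}
\D(\bx^k)^2\le C\left[\Bigl(\frac{K}{k\gamma}\Bigr)^{\frac{2s}{2r+d}}+\Bigl(\frac KN\Bigr)^{\frac{2s}{3d}}+\delta\right].
\end{equation}
The same statement holds for the flow $\dot x_i=v_\bx(x_i)$, with $k\gamma$ replaced by $t>0$.
\end{theorem}

\begin{corollary}[Independent initialization]\label{cor:iid}
In the setting of Theorem~\ref{thm:main}, let the particles start independently with law $f_0\pi$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $f_0\le M_0$, then with probability at least $1-e^{-N}$ the bound \eqref{eq:main} holds for all $k$, with $K=1+\log M_0$.
\item If $\KL(f_0\pi\mid\pi)<\infty$, then with probability tending to one as $N\to\infty$ it holds for all $k$, with $K=2+\KL(f_0\pi\mid\pi)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The event $\cB\cap\{\sum_i\log f_0(x_i)\le(K-1)N\}$ has probability at most $e^{-N}$. The condition on the sum always holds in (i). In (ii) its probability tends to one by the law of large numbers.
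\end{proof}

Taking $k\ge N^{(2r+d)/(3d)}$ in (i), with $\gamma$ fixed, gives \eqref{eq:intro}. Equivalently, accuracy $\D\le\eta$ is reached with $O(\eta^{-3d/s})$ particles, $O(\eta^{-(2r+d)/s})$ iterations, and kernel error of order $\eta^2$. The exponent of the particle count tends to zero as $r$ grows, and the exponent of the iteration count is below two.

\begin{remark}[Size of the exponent]
Every configuration satisfies $\D^2\ge cN^{-2(r+1)/d}$. Indeed, among $2N$ disjoint balls of radius $cN^{-1/d}$ at least $N$ contain no particle, and a sum of bumps on these balls has integral of order one and $H^{r+1}$ norm $O(N^{(r+1)/d})$. The exponent $2s/(3d)$ is more than one third of this limit.

Mollifying a $1$-Lipschitz function at scale $\ell$ gives $W_1(\mu,\pi)\le C(\ell+\ell^{-r}\D(\mu))$, hence $W_1\le C\D^{1/(r+1)}$. For $\delta=0$, \eqref{eq:intro} thus gives $W_1\le CN^{-1/(3d)}$. This exponent does not deteriorate with the smoothness of the kernel.
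\end{remark}

\begin{remark}[Numerical eigenpairs]
One may take $\tG=\sum_{n\le L}\widetilde q_n\,\widetilde\varphi_n\otimes\widetilde\varphi_n$, built from finitely many approximate eigenpairs. By \eqref{eq:main}, the resulting error does not accumulate over the iterations. We use the gradient of this scalar kernel as the force. The approximate matrix Stein lift discussed in \cite{TdH} differs from it by a residual force and is not covered.
\end{remark}

Below, $C$ and $c$ depend only on $(\X,\pi,r,\G)$. We use a small parameter $\eps$. Until it is fixed in Proposition~\ref{prop:block}, constants are independent of it. The bound $\gamma_0$ is decreased finitely many times.

\section{Energy descent and resolved scales}\label{sec:scales}

The scheme decreases a slightly perturbed energy. When that energy is small, the particles sample smooth functions faithfully down to a definite length. Monotonicity then preserves this property at all later steps.

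\subsection{The discrete energy}

Give $\X^N$ the averaged metric and its distance:
\[
|z|^2=\frac1N\sum_i|z_i|^2,\qquad \varrho(\bx,\by)^2=\frac1N\sum_i\dist(x_i,y_i)^2 .
\]
Since $r+1>d/2+2$, the space $\cH$ embeds in $C^{2,\beta}$ for some $\beta>0$. Hence $a\mapsto\G(\cdot,a)$ is $C^2$ with values in $\cH$. The map $\bx\mapsto\Phi_\bx$ therefore has first and second covariant derivatives bounded independently of $N$. We denote its differential by $B:T_\bx\X^N\to\cH$.

By \eqref{eq:approx},
\begin{equation}\label{eq:error-force}
v_\bx=-\nabla\Phi_\bx+e_\bx,\qquad \norm{e_\bx}_{C^1}\le C\delta,\qquad \norm{e_\bx-e_\by}_\infty\le C\delta\varrho(\bx,\by).
\end{equation}
Define
\[
\cE(\bx)=\frac1{N^2}\sum_{i,j}\tG(x_i,x_j)+2\delta,\qquad u(\bx)=\norm{v_\bx}_{\mu_\bx}.
\]
Then $\D^2+\delta\le\cE\le\D^2+3\delta\le C$. The gradient of $\frac12\cE$ is $(-v_\bx(x_i))_i$, and its Hessian is
\begin{equation}\label{eq:hessian}
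H=H_1+B^*B+H_2,\qquad H_1=\operatorname{diag}\bigl(\nabla^2\Phi_\bx(x_i)\bigr),\qquad\norm{H_2}\le C\delta .
\end{equation}
In particular $\norm H\le C$. Taylor's formula along the geodesic from $\bx$ to $\cT\bx$ gives, for $\gamma\le\gamma_0$,
\begin{equation}\label{eq:descent}
\cE(\cT\bx)\le\cE(\bx)-\gamma u(\bx)^2 .
\end{equation}

We also record the usual Jacobi-field estimate. Suppose that $a$ varies with velocity $z$ and that $\xi\in T_a\X$, $|\xi|\le1$, varies with covariant derivative $z'$. After parallel transport back to $a$, the variation of $\exp_a\xi$ is
\begin{equation}\label{eq:jacobi}
z+z'+O\bigl(|\xi|^2(|z|+|z'|)\bigr).
\end{equation}

\subsection{Sampling at a resolved scale}

A \emph{scale} is a number $\ell\in\{1,\frac12,\frac14,\dots\}$. We say that $\bx$ is \emph{resolved at scale $\ell$} if
\[
\ell=1\qquad\text{or}\qquad\cE(\bx)\le\eps^2\ell^{2s}.
\]
By \eqref{eq:descent}, this property passes to all iterates of $\bx$. In either case it implies $\D(\bx)^2+\delta\le C\ell^{2s}$. For $g\in\cH$, set
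\[
[g]=\norm{\nabla g}_\pi+\ell^r\norm g_\cH,\qquad
g^\sharp(a)=\sup_{B(a,2\ell)}\bigl(|\nabla g|+\ell|\nabla^2g|\bigr).
\]

\begin{lemma}[Sampling]\label{lem:sampling}
Let $\eps$ be small enough, let $\bx$ be resolved at scale $\ell$, and put $\mu=\mu_\bx$. For every $g\in\cH$,
\begin{align}
\norm{g^\sharp}_\mu+\ell^{d/2}\norm{g^\sharp}_\infty&\le C[g],\label{eq:upper}\\
\norm{\nabla g}_\pi&\le2\norm{\nabla g}_\mu+\tfrac12\ell^r\norm g_\cH&&\text{if }\ell<1,\label{eq:lower}\\
[g]&\le C\bigl(\norm{\nabla g}_\mu+\ell^{r+1}\norm g_{H^{r+2}}\bigr)&&\text{if }g\in H^{r+2}.\label{eq:lower2}
\end{align}
\end{lemma}

\begin{proof}
A bump function at scale $\ell$ has $H^{r+1}$ norm $O(\ell^{d/2-r-1})$. Testing $\mu-\pi$ against it gives
\[
\mu(B(b,3\ell))\le C\ell^d+C\D(\bx)\ell^{d/2-r-1}\le C\ell^d\qquad(b\in\X).
\]
Since $r-1>d/2$, the scaled Sobolev inequality gives, for a tensor field $F$,
\[
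\sup_{B(a,2\ell)}|F|^2\le C\ell^{-d}\sum_{j=0}^{r-1}\ell^{2j}\int_{B(a,3\ell)}|\nabla^jF|^2\dd\pi .
\]
Integrating in $a$ and using the mass bound, we obtain
\begin{equation}\label{eq:trace-ineq}
\Bigl\lVert\sup_{B(\cdot,2\ell)}|F|\Bigr\rVert_\mu+\ell^{d/2}\norm F_\infty\le C\sum_{j=0}^{r-1}\ell^j\norm{\nabla^jF}_\pi .
\end{equation}
By interpolation, $\ell^j\norm{\nabla^{j+1}g}_\pi\le C[g]$ for $0\le j\le r$. The choices $F=\nabla g$ and $F=\ell\nabla^2g$ prove \eqref{eq:upper}.

For $\ell=1$, \eqref{eq:lower2} is immediate. Let $\ell<1$ and $0<\theta\le1$. Write $g=g_1+g_2$, where $g_1$ is the spectral projection of $g$ onto $\lambda_n\le(\theta\ell)^{-2}$. The product inequality and the spectral localization of $g_1$ give
\[
\bigl\lVert|\nabla g_1|^2\bigr\rVert_{H^{r+1}}\le C\norm{\nabla g_1}_\infty\norm{\nabla g_1}_{H^{r+1}}\le C(\theta\ell)^{-s}\norm{\nabla g_1}_\pi^2 .
\]
Since $\D(\bx)\le\eps\ell^s$, it follows that $\norm{\nabla g_1}_\pi\le2\norm{\nabla g_1}_\mu$ once $\eps\theta^{-s}$ is small. By \eqref{eq:trace-ineq},
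\[
\norm{\nabla g_2}_\pi+\norm{\nabla g_2}_\mu\le C\sum_{j=0}^{r-1}\ell^j(\theta\ell)^{r-j}\norm{g_2}_{H^{r+1}}\le C\theta\ell^r\norm{g_2}_{H^{r+1}} .
\]
Hence
\[
\norm{\nabla g}_\pi\le2\norm{\nabla g}_\mu+C\theta\ell^r\norm{g_2}_{H^{r+1}} .
\]
Fixing $\theta$ small and then taking $\eps$ small proves \eqref{eq:lower}. For \eqref{eq:lower2}, combine the last display with $\norm{g_2}_{H^{r+1}}\le C\ell\norm g_{H^{r+2}}$ and the interpolation bound $\ell^r\norm g_\cH\le C(\norm{\nabla g}_\pi+\ell^{r+1}\norm g_{H^{r+2}})$.
\end{proof}

\subsection{Strain and the two dissipations}

At scale $\ell$, define the rate
\[
\alpha(\bx)=\ell^{2r}+\ell^{-1-d/2}u(\bx).
\]
The next lemma shows that it controls the strain. It also bounds the energy by its own dissipation $u^2$ together with the entropy dissipation $\I$.

\begin{lemma}\label{lem:strain}
If $\bx$ is resolved at scale $\ell$, then
\begin{gather}
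\ell^{-1}\norm{v_\bx}_\infty+\norm{\nabla v_\bx}_\infty+\norm{\nabla^2\Phi_\bx}_\infty+\delta\le C\alpha(\bx)\le C,\label{eq:strain}\\
\cE(\bx)\le C\bigl(\ell^{-2r}u(\bx)^2+\ell^2\I(\bx)+\delta\bigr).\label{eq:coercive}
\end{gather}
Moreover, if $p\gamma\le\eps^2\ell^{-2r}$, then
\begin{equation}\label{eq:alpha-sum}
\gamma\sum_{k<p}\alpha(\bx^k)^2\le C\eps^2\ell^{2r},\qquad\gamma\sum_{k<p}\alpha(\bx^k)\le C\eps^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\norm{\nabla\Phi_\bx}_{\mu_\bx}\le u+C\delta$, $\norm{\Phi_\bx}_\cH\le C\ell^s$ and $\delta\le C\ell^{2s}$. Thus \eqref{eq:lower} gives
\[
[\Phi_\bx]\le C(u+\ell^{r+s})=C\ell^{1+d/2}\alpha,
\]
and this bound is trivial for $\ell=1$. Now \eqref{eq:upper} and \eqref{eq:error-force} give the first inequality in \eqref{eq:strain}. The second follows from $u\le C(\D+\delta)\le C\ell^s$.

By \eqref{eq:lower2} and (K2), $\ell^r\D\le C(u+\delta+\ell^{r+1}\I^{1/2})$. Since $\ell^{-2r}\delta^2\le C\delta$, this proves \eqref{eq:coercive}.

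For $\ell<1$, \eqref{eq:descent} gives $\gamma\sum_ku(\bx^k)^2\le\eps^2\ell^{2s}$, and $2s-2-d=2r$. This proves the first bound in \eqref{eq:alpha-sum}. For $\ell=1$ it follows from $\alpha\le C$. The second bound follows by Cauchy--Schwarz.
\end{proof}

\subsection{The observed modes}

The Dirichlet form is compact on $\cH$. Choose an orthonormal basis $(\psi_n)$ of $\cH$ that diagonalizes it. For $\ell<1$, let
\[
\cF_\ell=\operatorname{span}\{\psi_n:\norm{\nabla\psi_n}_\pi\ge\ell^r\},
\]
and put $\cF_1=\{0\}$. Let $P_\ell$ be the orthogonal projection of $\cH$ onto $\cF_\ell$. For the Green--Bessel kernel, $\cF_\ell$ is spanned by the nonconstant eigenfunctions with $1+\lambda_n\le\ell^{-2}$.

On $\cF_\ell$ we have $\norm g_{H^{r+1}}\le C\ell^{-r}\norm{\nabla g}_\pi$. For $C'$ large, no nonzero element of $\cF_\ell$ can therefore have its $\A$-spectrum above $C'\ell^{-2}$. Weyl's bound gives
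\begin{equation}\label{eq:dim}
\dim\cF_\ell\le C\ell^{-d}.
\end{equation}
If $\bx$ is resolved at scale $\ell$, the definition and \eqref{eq:lower} give
\begin{align}
[g]\le2\norm{\nabla g}_\pi&\le8\norm{\nabla g}_{\mu_\bx}&&(g\in\cF_\ell),\label{eq:fast}\\
[g]&\le C\ell^r\norm g_\cH&&(g\perp\cF_\ell).\label{eq:slow}
\end{align}

\section{Two trajectories over one block}\label{sec:pairs}

We show that two resolved configurations can approach each other quickly only through a difference in their observed modes. They are not assumed to be close. This will let us compare distant parts of a level set in the packing argument.

For $\bx,\by$ resolved at scale $\ell$, write
\[
w=\Phi_\bx-\Phi_\by,\qquad w_-=P_\ell w,\qquad w_+=w-w_-,
\]
and
\[
\varrho=\varrho(\bx,\by),\qquad W=\norm{w_-}_\cH,\qquad Q=\norm{\nabla w_-}_\pi,\qquad\alpha=\alpha(\by).
\]
A prime denotes the same quantity for $(\cT\bx,\cT\by)$, and a subscript $k$ the same quantity for $(\bx^k,\by^k)$.

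\begin{lemma}[One step]\label{lem:step}
If $\bx$ and $\by$ are resolved at scale $\ell$ and $\gamma\le\gamma_0$, then
\begin{equation}\label{eq:one-step}
|\varrho'-\varrho|\le C\gamma(Q+\alpha\varrho),\qquad
W'^2\le W^2-\frac\gamma{16}Q^2+C\gamma\alpha^2\varrho^2 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{The unobserved modes.} We first show that
\begin{equation}\label{eq:wplus}
\norm{w_+}_\cH\le C\ell^r\varrho .
\end{equation}
If $\varrho\ge\ell^{1+d/2}$, this follows from $\norm w_\cH\le C\ell^s$. Otherwise, Taylor's formula, \eqref{eq:upper} and \eqref{eq:slow} give
\[
\norm{w_+}_\cH^2=(\mu_\bx-\mu_\by)(w_+)\le\varrho\norm{\nabla w_+}_{\mu_\bx}+\tfrac12\varrho^2\norm{\nabla^2w_+}_\infty\le C\varrho\,\ell^r\norm{w_+}_\cH .
\]
This proves \eqref{eq:wplus}. Together with \eqref{eq:error-force}, \eqref{eq:upper}, \eqref{eq:fast} and \eqref{eq:slow}, it yields
\begin{equation}\label{eq:vdiff}
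\norm{v_\bx-v_\by+\nabla w_-}_{\mu_\bx}\le C\ell^{2r}\varrho,\qquad
\norm{v_\bx-v_\by}_{\mu_\bx}\le C(Q+\alpha\varrho).
\end{equation}

\emph{The distance.} By \eqref{eq:jacobi} and \eqref{eq:strain}, the differential of $S_\by$ is $\Id+O(\gamma\alpha)$ after parallel transport. For small $\gamma_0$, the map $S_\by$ is a local diffeomorphism of $\X$ homotopic to the identity, hence a diffeomorphism. It therefore changes all distances by a factor $1+O(\gamma\alpha)$. Also $\dist(S_\bx(a),S_\by(a))\le C\gamma|v_\bx(a)-v_\by(a)|$. The triangle inequality and \eqref{eq:vdiff} prove the first estimate in \eqref{eq:one-step}.

\emph{The observed modes.} For $g\in\cF_\ell$, put $F=g\circ S_\by-g$. The reproducing property gives
\begin{equation}\label{eq:split}
\ip{w'-w}{g}_\cH=\mu_\bx(g\circ S_\bx-g\circ S_\by)+(\mu_\bx-\mu_\by)(F).
\end{equation}
Both maps move points by at most $C\gamma\ell\le\ell$. Hence \eqref{eq:strain} implies
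\[
\ell^{-1}|F(a)|+\sup_{B(a,\ell)}|\nabla F|\le C\gamma\alpha\,g^\sharp(a).
\]
Treating separately the cases $\dist(a,b)<\ell$ and $\dist(a,b)\ge\ell$, we get
\[
|F(a)-F(b)|\le C\gamma\alpha\dist(a,b)\bigl(g^\sharp(a)+g^\sharp(b)\bigr).
\]
Apply Cauchy--Schwarz, and use \eqref{eq:upper} for both configurations. The last term in \eqref{eq:split} is then at most $C\gamma\alpha\varrho[g]$ in absolute value.

For $|\xi|\le C\gamma\ell$, the gradient of $\xi\mapsto g(\exp_a\xi)$ is $\nabla g(a)+O(\gamma g^\sharp(a))$. Thus
\[
g\circ S_\bx-g\circ S_\by=\gamma\nabla g\cdot(v_\bx-v_\by)+O\bigl(\gamma^2g^\sharp|v_\bx-v_\by|\bigr).
\]
Using \eqref{eq:vdiff} and \eqref{eq:fast}, we arrive at
\begin{equation}\label{eq:weak-step}
\bigl|\ip{w'-w}{g}_\cH+\gamma\,\mu_\bx(\nabla g\cdot\nabla w_-)\bigr|\le C\gamma(\gamma Q+\alpha\varrho)\norm{\nabla g}_\pi .
\end{equation}
Since $\norm{\nabla g}_\pi\le C\norm g_\cH$, this implies $\norm{w_-'-w_-}_\cH\le C\gamma(Q+\alpha\varrho)$. Now take $g=w_-$ in \eqref{eq:weak-step} and use $\norm{\nabla w_-}_{\mu_\bx}\ge Q/4$:
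\[
W'^2\le W^2-\frac\gamma8Q^2+C\gamma(\gamma Q+\alpha\varrho)Q+C\gamma^2(Q+\alpha\varrho)^2 .
\]
Young's inequality and a small $\gamma_0$ finish the proof.
\end{proof}

\begin{proposition}[One block]\label{prop:block}
For a sufficiently small fixed $\eps$, the following holds. Let $\bx,\by$ be resolved at scale $\ell$, and let $p\gamma\le\eps^2\ell^{-2r}$. Then, for $0\le k\le p$,
\begin{equation}\label{eq:block}
\varrho_k\ge\tfrac12\varrho_0-\ell^{-r}W_0,\qquad W_k\le\ell^r\varrho_0+2W_0 .
\end{equation}
Moreover,
\begin{equation}\label{eq:forward}
\prod_{k<p}\max\{1,\norm{D\cT(\bx^k)}\}\le2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $\bar\varrho=\max_{k\le p}\varrho_k$. Sum the second inequality in \eqref{eq:one-step} and use \eqref{eq:alpha-sum}:
\[
W_k^2+\frac\gamma{16}\sum_{j<k}Q_j^2\le W_0^2+C\eps^2\ell^{2r}\bar\varrho^2 .
\]
The first inequality and Cauchy--Schwarz then give
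\[
|\varrho_k-\varrho_0|\le C\eps\ell^{-r}W_0+C\eps^2\bar\varrho .
\]
For small $\eps$ we thus have $|\varrho_k-\varrho_0|\le\frac14\ell^{-r}W_0+\frac14\bar\varrho$ and $W_k\le W_0+\frac14\ell^r\bar\varrho$. It follows that $\bar\varrho\le\frac43\varrho_0+\frac13\ell^{-r}W_0$, which proves \eqref{eq:block}.

By \eqref{eq:jacobi}, after parallel transport,
\begin{equation}\label{eq:DT}
D\cT(\bx)=\Id-\gamma H+Z,\qquad\norm Z\le C\gamma^2\norm{v_\bx}_\infty^2 .
\end{equation}
Since $B^*B\ge0$, \eqref{eq:hessian} and \eqref{eq:strain} give $-C\alpha(\bx)\le H\le C$. Hence $\norm{D\cT(\bx)}\le1+C\gamma\alpha(\bx)$. By \eqref{eq:alpha-sum}, the product in \eqref{eq:forward} is at most $e^{C\eps^2}\le2$.
\end{proof}

From now on $\eps$ is fixed, constants may depend on it, and $\gamma_0\le\eps^2$.

\section{Expansion on level sets and the all-time bound}\label{sec:volume}

We give each trajectory a budget for its accumulated Stein dissipation. Trajectories that stay within the budget reach the finest scale on time. We then show that the others occupy exponentially small volume.

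Let $\Gamma\ge1$ be the budget and let $R\ge1$ be a large constant. Both are chosen at the end. Let $\ell_*$ be the smallest integer power of two satisfying
\begin{equation}\label{eq:lstar}
\ell_*^{3d}\ge R\Gamma/N,\qquad\ell_*^{2s}\ge R\delta .
\end{equation}
Until the final subsection, assume $\ell_*<1$.

\subsection{The schedule of a trajectory}

Let $\ell(\bx)$ be the smallest scale $\ell\in[\ell_*,1)$ with $\cE(\bx)\le\frac12\eps^2\ell^{2s}$. If there is none, put $\ell(\bx)=1$. This scale is nonincreasing along a trajectory. The factor $\frac12$ ensures that a neighborhood of $\bx$ is also resolved at scale $\ell(\bx)$.

Set $k_0=0$. Given $k_j$, proceed as follows.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item If $\gamma\sum_{k<k_j}\I(\bx^k)\ge\Gamma$, stop and call $\bx$ \emph{exceptional}.
\item Otherwise, if $\ell(\bx^{k_j})=\ell_*$, stop.
\item Otherwise put $\ell_j=\ell(\bx^{k_j})$ and $k_{j+1}=k_j+\lfloor\eps^2\ell_j^{-2r}/\gamma\rfloor$.
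\end{enumerate}
The steps $k_j\le k<k_{j+1}$ form a \emph{block} of scale $\ell_j$. Its duration $\gamma(k_{j+1}-k_j)$ lies between $\frac12\eps^2\ell_j^{-2r}$ and $\eps^2\ell_j^{-2r}$. The sequence $(\ell_j)$ is the \emph{schedule} of $\bx$.

\begin{lemma}[Number of blocks]\label{lem:count}
If $R$ is large enough, every schedule contains at most $C\Gamma\ell^{-d}$ blocks of scale $\ell$. The constant does not depend on $R$ or $\Gamma$.
\end{lemma}

\begin{proof}
Suppose that there are at least $q+1$ such blocks. Throughout the first $q$ of them, monotonicity gives $\cE>\frac12\eps^2(\ell/2)^{2s}$. By \eqref{eq:lstar}, the term $\delta$ in \eqref{eq:coercive} can then be absorbed:
\[
\ell^{2s}\le C\bigl(\ell^{-2r}u^2+\ell^2\I\bigr).
\]
Over these blocks, $\gamma\sum u^2\le C\ell^{2s}$ by \eqref{eq:descent}, and $\gamma\sum\I<\Gamma$ because the procedure has not stopped. Hence
\[
q\,\ell^{2s-2r}\le C\bigl(\ell^{2s-2r}+\ell^2\Gamma\bigr).
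\]
Since $2s-2r=2+d$, the claim follows.
\end{proof}

In particular the procedure stops. We can choose positive integers $M,m$ and a number $T\ge1$ with
\begin{equation}\label{eq:MmT}
M\asymp\Gamma\ell_*^{-d},\qquad m\asymp\Gamma\ell_*^{-2d},\qquad T\asymp\Gamma\ell_*^{-2r-d},
\end{equation}
such that every schedule has at most $M$ blocks, has total duration at most $T$, and satisfies
\begin{equation}\label{eq:total-dim}
\sum_j\bigl(\ell_j^{-d}+\dim\cF_{\ell_j}\bigr)\le m .
\end{equation}
A schedule is determined by its number of blocks at each scale. There are therefore at most $2^{M+\log_2(1/\ell_*)}\le e^{CM}$ schedules.

\subsection{The observation map}

Fix a schedule $(\ell_0,\dots,\ell_{J-1})$, and let $\cA$ be the Borel set of exceptional configurations with this schedule. Define on all of $\X^N$ the endpoint map and the record
\[
\phi(\bx)=\bx^{k_J},\qquad
\Theta(\bx)=\bigl(\ell_j^{-r}P_{\ell_j}\Phi_{\bx^{k_j}}\bigr)_{0\le j<J}.
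\]
The record takes values in a Euclidean space of dimension at most $m$. On $\cA$, each of its $J$ components has norm at most one.

Call $\bx$ \emph{compatible} if $\bx^{k_j}$ is resolved at scale $\ell_j$ for every $j<J$. Every point of $\cA$ has a neighborhood of compatible points. For compatible $\bx$ and $\by$, \eqref{eq:block} gives
\[
\varrho_{k_j}\le2\varrho_{k_{j+1}}+2|\Theta(\bx)-\Theta(\by)| .
\]
Iterating backward, we find that the endpoint and the record determine the initial configuration:
\begin{equation}\label{eq:determining}
\varrho(\bx,\by)\le2^{M+1}\bigl(\varrho(\phi(\bx),\phi(\by))+|\Theta(\bx)-\Theta(\by)|\bigr).
\end{equation}

\begin{proposition}[Expansion on a level set]\label{prop:expansion}
Let $\bx\in\cA$ and $L=\ker D\Theta(\bx)$. The restriction of $D\phi(\bx)$ to $L$ multiplies $\dim L$-dimensional volume by at least $e^{\Xi}$, where
\[
\Xi=\tfrac12N\Gamma-C\,(N+mM+N\delta T).
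\]
\end{proposition}

\begin{proof}
For small $\gamma_0$, every $D\cT$ is invertible. Thus $L_k=D\cT^k(\bx)L$ has codimension at most $m$. Consider a step $k$ in block $j$. Put $\ell=\ell_j$, let $\Pi$ be the orthogonal projection onto $L_k$, and evaluate all other quantities at $\bx^k$.

\emph{The contraction term.} Let $z\in L$ and $z^k=D\cT^k(\bx)z$. Apply \eqref{eq:block} on block $j$ to the trajectories of $\bx$ and $\exp_\bx(tz)$. Divide by $t$ and let $t\downarrow0$. The term $W_0$ disappears because $D\Theta(\bx)z=0$. We obtain
\[
\norm{P_\ell Bz^k}_\cH\le\ell^r|z^{k_j}|\le2\ell^r|z^k| .
\]
By \eqref{eq:dim}, it follows that $\norm{P_\ell B\Pi}_{\rm HS}^2\le C\ell^{2r-d}$.

For the other modes, \eqref{eq:upper} and \eqref{eq:slow} give $\norm{\nabla g}_\infty\le C\ell^{r-d/2}\norm g_\cH$ when $g\perp\cF_\ell$. The tangent space of $\X^N$ has an orthonormal basis of $Nd$ vectors $e$, each moving one particle at speed $\sqrt N$. For these vectors $|\ip{Be}{g}_\cH|\le N^{-1/2}\norm{\nabla g}_\infty$. Hence $\norm{(\Id-P_\ell)B}_{\rm HS}^2\le C\ell^{2r-d}$. Together the two bounds give
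\begin{equation}\label{eq:small-trace}
\Tr(\Pi B^*B)\le C\ell^{2r-d}.
\end{equation}

\emph{The expansion term.} By \eqref{eq:strain} and the codimension bound,
\[
-\Tr(\Pi H_1)\ge-\sum_i\Delta\Phi(x_i^k)-Cm\alpha
=N\I-\sum_i(\nabla V\cdot\nabla\Phi)(x_i^k)-Cm\alpha .
\]
By (K2) and \eqref{eq:error-force},
\begin{equation}\label{eq:C2}
\norm\Phi_{C^2}^2+\norm v_\infty^2\le C(\I+\delta).
\end{equation}
Taylor's formula along the step of particle $i$ therefore gives
\[
-\gamma(\nabla V\cdot\nabla\Phi)(x_i^k)=V(x_i^{k+1})-V(x_i^k)+O(\gamma^2\I+\gamma\delta).
\]

\emph{The determinant.} Write $D\cT=\Id+Y$ with $Y=-\gamma H+Z$, as in \eqref{eq:DT}. We may assume $\norm Y\le\frac12$. Orthogonal projection does not increase volume, so the volume factor $\mathcal V_k$ of $D\cT$ on $L_k$ is at least $\det(\Id+\Pi Y\Pi)$. The power series of the logarithm gives
\[
\log\mathcal V_k\ge\Tr(\Pi Y)-\norm{\Pi Y\Pi}_{\rm HS}^2 .
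\]
From \eqref{eq:hessian}, \eqref{eq:DT}, \eqref{eq:C2} and $\norm B\le C$,
\[
|\Tr(\Pi Z)|+\norm{\Pi Y\Pi}_{\rm HS}^2\le C\gamma^2\bigl(N\I+N\delta+\Tr(\Pi B^*B)\bigr),
\qquad|\Tr(\Pi H_2)|\le CN\delta .
\]
For small $\gamma_0$, we conclude that
\[
\log\mathcal V_k\ge\tfrac12\gamma N\I+\sum_i\bigl(V(x_i^{k+1})-V(x_i^k)\bigr)-C\gamma\bigl(m\alpha+\ell^{2r-d}+N\delta\bigr).
\]

Sum over $k<k_J$. The first terms total at least $\frac12N\Gamma$, since $\bx$ is exceptional. The potential terms telescope to $O(N)$. By \eqref{eq:alpha-sum}, $\gamma\sum m\alpha\le CmM$. By \eqref{eq:total-dim}, $\gamma\sum\ell^{2r-d}\le m$. The last terms total at most $CN\delta T$.
\end{proof}

\subsection{Packing the expanded images}

Expansion of a lower-dimensional set does not yet bound its size, because its image may fold. Inequality \eqref{eq:determining} keeps the folds apart. We thicken the images by a smaller amount and compare their full volume with that of $\X^N$.

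For a small constant $c_0>0$, put
\[
\tau=\frac{c_0\,32^{-M}\ell_*^{2s}}{NT},\qquad\tau'=\frac{2^{-M}\tau}{100}.
\]
By \eqref{eq:MmT}, $\log(m/\tau')\le C(M+\log N)$. The following lemma is proved in Appendix~\ref{app:linear}.

\begin{lemma}[Linearization]\label{lem:linear}
If $c_0$ is small enough, $\bx\in\cA$, and $\by=\exp_\bx\zeta$ with $|\zeta|\le\tau$, then $\by$ is compatible and
\[
\varrho\bigl(\phi(\by),\exp_{\phi(\bx)}(D\phi(\bx)\zeta)\bigr)\le\tau',\qquad
|\Theta(\by)-\Theta(\bx)-D\Theta(\bx)\zeta|\le\tau' .
\]
\end{lemma}

\begin{proposition}[Volume of one exceptional class]\label{prop:packing}
One has
\[
\pi^{\otimes N}(\cA)\le\exp\bigl(-\Xi+CN+Cm(M+\log N)\bigr).
\]
\end{proposition}

\begin{proof}
Put $n=Nd$, and let $b_j$ be the volume of the unit ball of $\mathbb R^j$. By \eqref{eq:forward}, $\norm{D\phi}\le2^M$ on $\cA$. All tangent vectors below therefore have norm at most $c_0/\sqrt N$, so each of their particle components has length at most $c_0$. On such vectors the exponential maps of $\X^N$ are $2$-bi-Lipschitz.

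Let $\mathcal N$ be a maximal subset of $\cA$ with mutual distances at least $\tau$. Balls of radius $\tau$ around its points cover $\cA$, so
\begin{equation}\label{eq:cover}
\vol(\cA)\le\#\mathcal N\cdot2^nb_n\tau^n .
\end{equation}
For $\bx\in\mathcal N$, let $L=\ker D\Theta(\bx)$ have codimension $m_0\le m$, and define
\[
\mathcal U_\bx=\exp_{\phi(\bx)}\bigl\{D\phi(\bx)\zeta+\xi:\ \zeta\in L,\ |\zeta|\le\tau/4,\ \xi\perp D\phi(\bx)L,\ |\xi|\le\tau'\bigr\}.
\]
Proposition~\ref{prop:expansion} and $b_n\le b_{n-m_0}b_{m_0}$ give
\begin{equation}\label{eq:thick}
\vol(\mathcal U_\bx)\ge8^{-n}e^\Xi\,b_n\tau^n(\tau'/\tau)^m .
\end{equation}

We claim that $\mathcal U_\bx$ and $\mathcal U_{\bar\bx}$ are disjoint whenever $\bx,\bar\bx\in\mathcal N$ are distinct and $|\Theta(\bx)-\Theta(\bar\bx)|\le\tau'$. Suppose they share a point. Let $\zeta$ and $\bar\zeta$ be its parameters in the two sets, and put $\by=\exp_\bx\zeta$ and $\bar\by=\exp_{\bar\bx}\bar\zeta$. By Lemma~\ref{lem:linear}, both configurations are compatible, and
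\[
\varrho(\phi(\by),\phi(\bar\by))\le6\tau',\qquad|\Theta(\by)-\Theta(\bar\by)|\le3\tau' .
\]
Then \eqref{eq:determining} gives $\varrho(\by,\bar\by)\le0.18\,\tau$. Hence $\varrho(\bx,\bar\bx)\le0.68\,\tau$, a contradiction.

The set $\Theta(\cA)$ can be partitioned into at most $(3\sqrt m/\tau')^m$ pieces of diameter at most $\tau'$. Applying the claim within each piece gives
\[
\sum_{\bx\in\mathcal N}\vol(\mathcal U_\bx)\le(3\sqrt m/\tau')^m\vol(\X^N).
\]
With \eqref{eq:cover} and \eqref{eq:thick}, this yields
\[
\frac{\vol(\cA)}{\vol(\X^N)}\le16^ne^{-\Xi}\Bigl(\frac{3\sqrt m\,\tau}{\tau'^2}\Bigr)^m .
\]
Finally, the density of $\pi^{\otimes N}$ with respect to normalized volume is at most $e^{CN}$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $\ell_*<1$, and let $\cB$ be the set of exceptional configurations. Summing Proposition~\ref{prop:packing} over all schedules gives
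\[
\pi^{\otimes N}(\cB)\le\exp\Bigl(-\tfrac12N\Gamma+C_1N+C_1(mM+m\log N+N\delta T)\Bigr),
\]
with $C_1$ independent of $R$ and $\Gamma$. By \eqref{eq:lstar} and \eqref{eq:MmT},
\[
mM\le\frac{CN\Gamma}{R},\qquad
m\log N\le C\Gamma\Bigl(\frac NR\Bigr)^{2/3}\log N\le\frac{CN\Gamma}{R^{2/3}},\qquad
N\delta T\le\frac{CN\Gamma}{R}.
\]
Fix $R$ so large that these three terms contribute at most $\frac14N\Gamma$ to the exponent. Then choose $\Gamma=4(C_1+1)K$. We obtain $\pi^{\otimes N}(\cB)\le e^{-KN}$.

If $\bx\notin\cB$, its procedure ends at scale $\ell_*$. Let $\ell\in[\ell_*,1)$ be a scale. By Lemma~\ref{lem:count}, the blocks of scale larger than $\ell$ have total duration at most $C_2K\ell^{-2r-d}$. Monotonicity of $\cE$ gives
\begin{equation}\label{eq:final}
\D(\bx^k)^2\le C\ell^{2s}\qquad\text{whenever }k\gamma\ge C_2K\ell^{-2r-d}.
\end{equation}
Since $\D$ is bounded, \eqref{eq:final} also holds for every $\ell\ge1$. This covers the case $\ell_*\ge1$, where we take $\cB=\varnothing$. Given $k$, choose the smallest integer power of two with
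\[
\ell\ge\max\bigl\{\ell_*,\,(C_2K/(k\gamma))^{1/(2r+d)}\bigr\}.
\]
By the definition of $\ell_*$, \eqref{eq:final} then gives \eqref{eq:main}.

For the flow, take steps $\gamma_j\downarrow0$ with exceptional sets $\cB_j$, and put $\cB=\liminf_j\cB_j$. Fatou's lemma gives $\pi^{\otimes N}(\cB)\le e^{-KN}$. A configuration outside $\cB$ satisfies \eqref{eq:main} for infinitely many $j$. At fixed $N$, its Euler trajectories converge to its flow trajectory on bounded intervals. The constants do not depend on $\gamma_j$, so the bound passes to the limit.
\end{proof}

\section{Verification for the two kernels}\label{sec:kernels}

This section proves Proposition~\ref{prop:kernels}. In both cases $\G$ is the kernel of a pseudodifferential operator of order $-2r-2<-d-4$. It is therefore of class $C^3$.

\subsection{The Green--Bessel kernel}

Write $q_n=\lambda_n^{-1}(1+\lambda_n)^{-r}$. The kernel reproduces the norm $(\sum_{n\ge1}q_n^{-1}\pi(g\varphi_n)^2)^{1/2}$ on centered functions. Since $\lambda_1>0$, this gives (K1). Moreover, $\Phi_\mu=\sum_{n\ge1}q_n\mu(\varphi_n)\varphi_n$, so
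\[
\I(\mu)=\sum_{n\ge1}(1+\lambda_n)^{-r}\mu(\varphi_n)^2
\asymp\sum_{n\ge1}(1+\lambda_n)^{r+2}q_n^2\,\mu(\varphi_n)^2
\asymp\norm{\Phi_\mu}_{H^{r+2}}^2 .
\]
The sums are finite because $\mu\in H^{-r}$. This proves (K2).

\subsection{An explicit kernel without target eigenfunctions}

The Green--Bessel operator commutes with $\A$. Condition (K2) needs only approximate commutation, and a small bandwidth provides it.

In this subsection, unmarked norms and pairings refer to $L^2(\mathrm dx)$. Put
\[
\chi=e^{-V/2},\qquad\cL=\chi\A\chi^{-1}=-\Delta+U,\qquad\J=\Id-h^2\Delta,\qquad p=r+3,
\]
with $0<h\le1$. The operator $\cL$ is nonnegative, its null space is spanned by $\chi$, and its gap is $\lambda_1$.

The function \eqref{eq:explicit} is the kernel of $\mathsf S\mathsf S^*$, where $\mathsf S=\chi^{-1}\cL\J^{-p/2}$. By ellipticity, $\mathsf S$ maps $L^2$ onto $\{g\in H^{r+1}:\ip{\chi g}{\chi}=0\}=\cH$. The kernel reproduces the quotient norm on this range. That norm is equivalent to the $H^{r+1}$ norm by the open mapping theorem, which proves (K1).

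For (K2) we need the commutator bound
\begin{equation}\label{eq:comm}
\norm{\J^{p/2}U\J^{-p/2}-U}_{L^2\to L^2}\le Ch .
\end{equation}
For an integer $j\ge0$, set $U_j=\J^{j/2}U\J^{-j/2}$ and $Y_j=U_{j+1}-U_j$. Direct multiplication gives
\[
\J^{1/2}Y_j+Y_j\J^{1/2}=\J^{j/2}[\J,U]\J^{-(j+1)/2}=:E_j .
\]
We have $[\J,U]=-h(2\nabla U\cdot h\nabla+h\Delta U)$. Also $\norm{\J^{j/2}g}\asymp\sum_{i\le j}h^i\norm{\nabla^ig}$ uniformly in $h$. Hence $\norm{E_j}\le C_jh$. In a Laplace eigenbasis one checks that
\[
Y_j=\int_0^\infty e^{-t\J^{1/2}}E_j\,e^{-t\J^{1/2}}\dd t .
\]
Since $\J\ge\Id$, we get $\norm{Y_j}\le C_jh$. Summing over $j<p$ proves \eqref{eq:comm}.

Let $\mu$ be a probability measure, and put $g=\J^{-p/2}\cL(\chi^{-1}\mu)$. Since $\mu\in H^{-r}$, we have $g\in H^1$. Then $\Phi_\mu=\mathsf Sg$, so $\norm{\Phi_\mu}_{H^{r+2}}\le C_h\norm g_{H^1}$. Moreover,
\begin{equation}\label{eq:I-explicit}
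\I(\mu)=\ip{g}{\J^{p/2}\cL\J^{-p/2}g}\ge\ip{g}{\cL g}-Ch\norm g^2 .
\end{equation}
The identity follows by integration by parts for smooth $\mu$, and both sides are continuous on $H^{-r}$. The inequality uses \eqref{eq:comm} and the fact that $\J$ commutes with $\Delta$.

Because $\cL\chi=0$, we have $\ip{g}{\J^{p/2}\chi}=0$. Smoothness of $\chi$ gives $\norm{\J^{p/2}\chi-\chi}\le Ch^2\norm\chi$, and therefore $|\ip g\chi|\le Ch^2\norm g\norm\chi$. For small $h$, the spectral gap yields $\ip{g}{\cL g}\ge\frac12\lambda_1\norm g^2$. We also have $\ip{g}{\cL g}\ge\norm{\nabla g}^2-C\norm g^2$. Combining the two bounds gives $\ip{g}{\cL g}\ge c\norm g_{H^1}^2$, with $c$ independent of $h$. For $h\le h_0$, the error in \eqref{eq:I-explicit} is absorbed, and (K2) follows. \qed

\section{Scope and further directions}

The two dissipation laws have separate tasks in the proof. Energy dissipation preserves the sampling estimates and limits the strain during each block. Stein dissipation expands the level sets of the record. Neither a population limit nor a description of the critical points is needed.

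\subsection{The remaining factor of three}

The proof resolves lengths down to $N^{-1/(3d)}$, while the spacing of $N$ well-distributed points is $N^{-1/d}$. The loss enters through the product $mM$. Our estimates allow a single defect of diameter $\ell$ to persist for $\ell^{-d}$ blocks, and we observe the whole manifold during all of them. Observations concentrated near the defect might improve the exponent. We do not know whether the unperturbed scheme reaches the optimal order in polynomial time from every bounded initial density.

\subsection{Other targets and kernels}

On an unbounded state space, the resolved length would have to grow in the tails. Classical scalar-kernel SVGD with a nonuniform target generally lacks the monotone energy used in Lemma~\ref{lem:strain}. Both settings need further arguments. The constants obtained here also depend on the target's spectral gap and on the dimension, and we have not tracked that dependence.

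\appendix

\section{Linearization along a schedule}\label{app:linear}

We prove Lemma~\ref{lem:linear}. The one-step remainder must carry a factor $\gamma$, so that the estimate is uniform as the step tends to zero.

\subsection{One step}

Let $\by=\exp_\bx\zeta$ with $\sqrt N|\zeta|$ small. We claim that
\begin{equation}\label{eq:remainder}
\bigl|\exp_{\cT\bx}^{-1}(\cT\by)-D\cT(\bx)\zeta\bigr|\le C\gamma N|\zeta|^2 .
\end{equation}
For $0\le t\le\gamma$, let $\mathcal Z_i(t,\zeta)$ be the normal coordinates of $\exp_{y_i}(tv_\by(y_i))$ centered at $\exp_{x_i}(tv_\bx(x_i))$, in a parallel frame. This is a smooth function of $t$, $\zeta_i$ and the two velocities. Since $\tG\in C^3$, the velocity $v_\by(y_i)$ is an average over $j$ of uniformly $C^2$ functions of $(\zeta_i,\zeta_j)$. Hence $\partial_t\mathcal Z_i$ has second derivative in $\zeta$ bounded independently of $N$, with respect to the norm $\max_j|\zeta_j|$.

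We have $\mathcal Z_i(0,\zeta)=\zeta_i$ and $\mathcal Z_i(t,0)=0$. Integrating in $t$ shows that the Taylor remainder of $\mathcal Z_i(\gamma,\cdot)$ is at most $C\gamma\max_j|\zeta_j|^2\le C\gamma N|\zeta|^2$. This proves \eqref{eq:remainder}.

\subsection{The whole schedule}

Let $\bx\in\cA$ and $|\zeta|\le\tau$, and write $\by^k=\exp_{\bx^k}\zeta^k$. By \eqref{eq:forward}, every product of consecutive differentials $D\cT(\bx^k)$ with $k<k_J$ has norm at most $2^M$. Suppose that $|\zeta^i|\le2^{M+1}\tau$ for all $i<k$, where $k\le k_J$. Summing the propagated remainders \eqref{eq:remainder} gives
\begin{equation}\label{eq:duhamel}
|\zeta^k-D\cT^k(\bx)\zeta|\le C\,8^MNT\tau^2=Cc_0\,4^{-M}\ell_*^{2s}\tau .
\end{equation}
For small $c_0$, this implies $|\zeta^k|\le2^{M+1}\tau$. By induction, both bounds hold for all $k\le k_J$. At $k=k_J$, \eqref{eq:duhamel} gives the estimate for $\phi$ in the lemma.

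The energy $\cE$ is Lipschitz for $\varrho$, uniformly in $N$. Hence
\[
|\cE(\by^k)-\cE(\bx^k)|\le C2^M\tau\le\tfrac12\eps^2\ell_*^{2s}.
\]
By the definition of $\ell(\cdot)$, the configuration $\by$ is compatible.

Finally, $\Phi_{\by^k}=\Phi_{\bx^k}+B\zeta^k+O(|\zeta^k|^2)$ in $\cH$. The record has at most $M$ components, each with a prefactor at most $\ell_*^{-r}$. Therefore
\[
|\Theta(\by)-\Theta(\bx)-D\Theta(\bx)\zeta|\le CM\ell_*^{-r}\,c_0\,4^{-M}\ell_*^{2s}\tau\le Cc_0\,2^{-M}\tau\le\tau'
\]
when $c_0$ is small. \qed

\end{document}
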